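# Thompson Sampling for Sequential Linear Bandits Settles on the Optimum with Two Stages but Not with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential linear bandit, an action is a tuple of $p$ arms. The Thompson sampling algorithm of Li, Liang and Xie builds this tuple by one sweep of coordinate ascent on a fresh posterior sample, starting from the tuple played last. We ask whether the posterior noise carries the sweep out of local optima, as in simulated annealing, and answer this for fixed, linearly independent feature vectors. Let $T_n$ and $U_n$ count the optimal and suboptimal rounds among the first $n$. We prove that almost surely $U_n\le\exp^{(p-2)}(T_n^{\gamma})$ for large $n$, where $\gamma<1$ is explicit and the exponential is iterated $p-2$ times. We prove a matching lower bound on open sets of instances. With two stages, regret is therefore sublinear however many local optima there are. With $p\ge3$ stages, the optimum may be played only $(\log^{(p-2)}n)^{O(1)}$ times, although the posterior identifies it. Starting the sweep from the empirically best tuple instead gives almost surely logarithmic regret for every $p$.

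## I. Introduction

Thompson sampling (TS) for linear bandits draws a parameter from the posterior and plays the best action for that draw [1]. When an action has several components, this maximization can be expensive, and it is natural to optimize one component at a time. Hill et al. [2] deployed such a method, with random restarts, to choose web page layouts.

In 2024, Li, Liang and Xie [3] proposed Meta-TSLB, a variant of Meta-TS [4] for linear bandits. They also defined *sequential linear bandits*, in which the agent pulls one arm in each of $p$ stages and then receives a single reward. Their algorithm optimizes each stage while holding the later stages at the arms of the previous round. They tested it by simulation and left its regret unanalyzed.

Coordinate ascent on a fixed function stops at a local optimum. Here the function is redrawn in every round, with noise that shrinks as data accumulate. This resembles simulated annealing, which concentrates on the global optimum if the cooling is slow enough [5]. Does the posterior provide a successful cooling schedule?

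Earlier results do not decide this. Wang and Chen [6] showed that TS with an approximation oracle can have linear regret, because the best arm may never be played. Kong et al. [7] and Perrault [8] obtained guarantees for greedy and related oracles, against an approximate benchmark. The local-search algorithms of [9]–[11] compete with the true optimum, but assume that there is no other local optimum. For TS with exact maximization, May et al. [12] proved almost-sure consistency, and Fan and Glynn [13] proved a strong law for the regret.

This paper shows that the answer depends on the number of stages. The algorithm always learns every mean reward. With two stages it also plays the optimum almost all the time, with no unimodality assumption. Each further stage adds one exponential to the time that it can spend elsewhere, and this count is exact. We know of no earlier regret analysis of this algorithm. The failure we find differs from that in [6]: it occurs with probability one, from every starting tuple, and with a consistent posterior.

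## II. Problem Statement

We write $[k]=\{1,\dots,k\}$. The symbols $\log^{(j)}$ and $\exp^{(j)}$ denote $j$-fold iterates, and both are the identity for $j=0$.

There are $p\ge2$ stages. Stage $i$ has $k_i\ge2$ arms, with context vectors $\boldsymbol b_{i,1},\dots,\boldsymbol b_{i,k_i}$. Let $\mathcal A=[k_1]\times\dots\times[k_p]$ and $K=|\mathcal A|$. A known map $\varGamma$ gives each tuple $a\in\mathcal A$ a feature vector and a mean reward,
$$
\boldsymbol b(a)=\varGamma(\boldsymbol b_{1,a_1},\dots,\boldsymbol b_{p,a_p})\in\mathbb R^d,\qquad f(a)=\boldsymbol b(a)^T\boldsymbol\mu ,
$$
where $\boldsymbol\mu$ is unknown. In round $t$ the agent plays a tuple $A_t$ and observes $f(A_t)$ plus independent $\mathcal N(0,v^2)$ noise, with $v>0$.

**Assumption 1.** The contexts do not change over time, and the $K$ vectors $\boldsymbol b(a)$ are linearly independent.

For the Hadamard product used in [3], independence holds for Lebesgue-almost every choice of contexts once $d\ge K$. To see this, index $K$ coordinates by $\mathcal A$ and let $\boldsymbol b_{i,j}$ be the indicator of $\{a:a_i=j\}$. The features are then distinct unit vectors, so a $K\times K$ minor is a nonzero polynomial in the contexts.

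Assumption 1 is in force throughout, so every $f\in\mathbb R^{\mathcal A}$ is an instance. We consider instances with distinct values, a condition that holds almost surely under any nondegenerate Gaussian instance prior $P_*$.

Let $G$ be the best tuple and $\Delta(a)=f(G)-f(a)$. Two tuples are *neighbors* if they differ in one stage. They are *last-stage neighbors* if that stage is $p$. A *peak* is a tuple that is better than all its neighbors.

Let $N_n(a)$ be the number of plays of $a$ in the first $n$ rounds, and put
$$
T_n=N_n(G),\qquad U_n=n-T_n,\qquad \mathrm{Reg}(n)=\sum_a\Delta(a)N_n(a).
$$
The Bayes regret is $\mathbb E[\mathrm{Reg}(n)]$ with $\boldsymbol\mu\sim P_*$. Elsewhere the instance is fixed, and "almost surely" refers to the rewards and the posterior samples.

## III. Thompson Sampling for Sequential Linear Bandits

We call the following procedure Seq-TS. It is Algorithm 3 of [3], in our notation.

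> **Algorithm 1 (Seq-TS).**
> **Input:** a nondegenerate Gaussian prior on $\boldsymbol\mu$ and a tuple $A_0$.
> **For** $t=1,2,\dots$
> 1. Draw $\tilde{\boldsymbol\mu}(t)$ from the posterior, and write $X_t(a)=\boldsymbol b(a)^T\tilde{\boldsymbol\mu}(t)$.
> 2. Set $Z_0=A_{t-1}$.
> 3. For $i=1,\dots,p$, let the *line* $\ell_i$ consist of the tuples that agree with $Z_{i-1}$ outside stage $i$, and set $Z_i=\arg\max_{a\in\ell_i}X_t(a)$.
> 4. Play $A_t=Z_p$, observe the reward and update the posterior.

We call $Z_0,\dots,Z_p$ the *sweep*. Only its last tuple is played, so the sweep can pass through a tuple many times without observing its reward.

The prior may have any mean and any positive definite covariance. Meta-TSLB, Meta-TS and OracleTS differ only in the prior that they supply in each task, with OracleTS supplying $P_*$.

## IV. Regret Bound of Seq-TS

We first describe how Seq-TS explores. We then give an upper bound for all instances (Theorem 1) and a matching lower bound (Theorem 2). The statements hold for every prior and every $A_0$. All proofs are in the Appendix.

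### A. Key Lemmas

**Lemma 1.** Almost surely, every tuple is played infinitely often, and the posterior law of the mean rewards converges to the point mass at $f$.

In particular, the posterior probability that $G$ is the best tuple tends to one.

**Lemma 2.** Almost surely, $X_t(A_{t-1})-f(A_{t-1})\to0$, and a peak is played in all but $O(\log n)$ of the first $n$ rounds.

The regret is thus almost surely logarithmic when $G$ is the only peak. It remains to find how time is shared among several peaks. Put $I(x)=x^2/(2v^2)$. Call round $t$ an *exit* if $A_{t-1}=G\ne A_t$, and an *entry* if $A_{t-1}\ne G=A_t$.

**Lemma 3.** Almost surely, the following hold.

(a) For $a\ne G$, at most $(1+o(1))\log T_n/I(\Delta(a))$ of the first $n$ rounds are exits to $a$. Hence there are $O(\log T_n)$ exits and entries in total.

(b) Every neighbor $y$ of $G$ satisfies $N_n(y)\ge(1-o(1))\log T_n/I(\Delta(y))$.

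(c) Every last-stage neighbor $y$ of $G$ satisfies $N_n(y)\sim\log T_n/I(\Delta(y))$.

The constants are those of the strong law for exact TS [13], but $T_n$ has replaced $n$.

### B. Regret Analysis on All Instances

Let $f_+=\max_{a\ne G}f(a)$ and
$$
\gamma_+=\max_{y\text{ a last-stage neighbor of }G}\left(\frac{f_+-f(y)}{f(G)-f(y)}\right)^2<1 .
$$

**Theorem 1.** For every $\gamma>\gamma_+$, almost surely
$$
U_n\le\exp^{(p-2)}\!\big(T_n^{\gamma}\big)\qquad\text{for all large }n.
$$

Informally, a last-stage neighbor $y$ is played only when its sample beats that of $G$. Its posterior therefore narrows until it exceeds $f(G)$ with probability about $1/T_n$. To pass *through* $y$ on the way to $G$, the sweep only needs the sample to exceed $f_+$. This has probability at least about $T_n^{-\gamma_+}$, which accounts for the last two stages. In each earlier stage, the intermediate tuples can be played and ruled out without being compared with $G$, and this costs one exponential.

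### C. Regret Analysis on Deceptive Instances

The *level* $|a|$ of a tuple is the number of stages in which it agrees with $G$. We call $f$ *deceptive* if it satisfies two conditions.

- **(D1)** $f(a)>f(a')$ whenever $|a|<|a'|\le p-1$.
- **(D2)** $f(a)>f(a')$ whenever $|a|=|a'|\le p-3$ and there is a stage $l$ with $a_l=G_l\ne a'_l$ and $a_i=a'_i$ for all $i>l$.

Condition (D1) is modeled on the trap functions of evolutionary computation [14]. Condition (D2) is adapted to the order of the sweep, and is vacuous for $p\le3$. For deceptive $f$, let $f_-=\min_{|a|\le p-2}f(a)$ and
$$
\gamma_-=\min_{|y|=p-1}\left(\frac{f_--f(y)}{f(G)-f(y)}\right)^2\in(0,\gamma_+].
$$

**Theorem 2.** If $f$ is deceptive and $0<\gamma<\gamma_-$, then almost surely
$$
U_n\ge\exp^{(p-2)}\!\big(T_n^{\gamma}\big)\qquad\text{for all large }n.
$$
For all $p,k_1,\dots,k_p\ge2$ and every nonempty open interval in $(0,1)$, there is a nonempty open set of deceptive instances on which both $\gamma_-$ and $\gamma_+$ lie in that interval.

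Thus the number of exponentials in Theorem 1 cannot be reduced, and $\gamma_+$ cannot be replaced by any smaller multiple of itself.

**Corollary 1.** Almost surely, the following hold.

(a) If $p=2$, then $\mathrm{Reg}(n)\le n^{\gamma_++o(1)}$. On deceptive instances, $\mathrm{Reg}(n)\ge n^{\gamma_--o(1)}$.

(b) If $p\ge3$ and $\gamma>\gamma_+$, then $T_n\ge(\log^{(p-2)}n)^{1/\gamma}$ for large $n$. On deceptive instances, $T_n\le(\log^{(p-2)}n)^{1/\gamma_-+o(1)}$.

**Corollary 2.** Let $P_*$ be a nondegenerate Gaussian. For $p=2$, the Bayes regret of Seq-TS is $o(n)$ and at least $n^{1-o(1)}$. For $p\ge3$, it is $\Theta(n)$.

Corollary 2 includes the case in which the algorithm is given $P_*$. For $p\ge3$, OracleTS therefore has Bayes regret $\Theta(mn)$ over $m$ tasks. Even perfect knowledge of the instance prior does not remove the failure.

## V. Extended Version of Seq-TS

Define *anchored Seq-TS* by changing step 2 for $t\ge2$. The sweep now starts from the tuple with the largest average reward among those played so far. Searching around the empirical leader is an idea from unimodal bandits [9]–[11], but the next result needs no unimodality.

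**Theorem 3.** For every $p\ge2$ and every instance, anchored Seq-TS almost surely satisfies
$$
\lim_{n\to\infty}\frac{\mathrm{Reg}(n)}{\log n}=\sum_{y\text{ a neighbor of }G}\frac{2v^2}{\Delta(y)} .
$$

One sweep per round is therefore enough, provided that it starts in the right place. The sum has only $\sum_i(k_i-1)$ terms. This is consistent with the Lai–Robbins bound [15], which concerns expected regret. Theorem 3 makes no claim about the expectation.

## VI. Examples

Take two arms per stage and $G=(1,\dots,1)$.

*Two stages.* Let $f(1,1)=1$, $f(1,2)=0$, $f(2,1)=-1$ and $f(2,2)=0.7$. Then $\gamma_-=\gamma_+=0.49$, so $\mathrm{Reg}(n)=n^{0.49+o(1)}$ almost surely.

*Three stages.* Give levels $0,1,2,3$ the values $0.72,\ 0.70,\ 0,\ 1$, and perturb levels 1 and 2 slightly to remove ties. Almost surely, for large $n$,
$$
(\log n)^{1.9}\le T_n\le(\log n)^{2.1},\qquad \mathrm{Reg}(n)=(0.28+o(1))\,n .
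$$
This holds even if $A_0=G$ and the prior is centered at the true parameter.

*Dependent features.* Let $p=2$ and $d=1$, with the product map, contexts $1$ and $-1/2$ in both stages, and $\mu>0$. A sweep from the suboptimal tuple $(2,2)$ stays there whenever $\tilde\mu(t)>0$. If this tuple is always played, the conditional probabilities of $\tilde\mu(t)\le0$ are almost surely summable. Seq-TS started there thus stays forever with positive probability, so linear independence cannot simply be dropped.

## VII. Conclusion

Under Assumption 1, posterior noise always lets Seq-TS learn the best tuple. It keeps the algorithm there with two stages, and can fail to do so with three or more. The suboptimal time is bounded by an exponential of a power of the optimal time, iterated exactly $p-2$ times in the worst case. Our results are asymptotic. They do not cover changing contexts or the case $d<K$, which includes the simulation in [3].

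## Appendix

### A. Preliminary Lemmas

Let $\mathcal F_t$ contain the samples and rewards through round $t$, and let $\mathbb P_t=\mathbb P(\cdot\mid\mathcal F_{t-1})$. Within round $t$ we write $X=X_t$ and $N(a)=N_{t-1}(a)$, and we omit $t$ from the names of events. For an event $E$ defined in every round, $\#_nE$ is its number of occurrences in rounds $1,\dots,n$.

All assertions hold almost surely. Positive constants $c,C$, and the meaning of "large $t$", may depend on the instance and on the run. Parameters such as $\epsilon$ are deterministic and range over a countable set. We always take $3\epsilon$ smaller than every gap between values of $f$. Ties in $X$ have probability zero and are ignored.

An *order event on $S\subseteq\mathcal A$* is an event determined by the ordering of $(X(a))_{a\in S}$. Given $\mathcal F_{t-1}$, every event determined by the sweep is an order event on $\mathcal A$. The next lemma says that conditioning on an order event, however unlikely, keeps the sample near the range of the means. Its proof ends with a standard dilation argument for log-concave densities.

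**Lemma 4.** Under $\nu$, let $(X(a))_{a\in S}$ be independent Gaussians with means in $[\alpha,\beta]$ and variances in $(0,\sigma^2]$. For every order event $E$ on $S$ and every $r>0$,
$$
\nu\big(E\cap\{X(a)\notin[\alpha-r,\beta+r]\text{ for some }a\in S\}\big)\le2^Ke^{-3r^2/(8\sigma^2)}\,\nu(E).
$$

*Proof.* It suffices to treat the closed convex cone $O\subset\mathbb R^S$ given by one ordering. Let $u$ be the mean vector. Use the inner product weighted by the inverse variances, and put $\phi(x)=\frac12\|x-u\|^2$.

Let $z$ be the unique minimizer of $\phi$ on $O$. Clipping all coordinates to $[\alpha,\beta]$ preserves $O$ and does not increase $\phi$, so $z\in[\alpha,\beta]^S$. For $x\in O$ we have $\langle z-u,x-z\rangle\ge0$, and hence
$$
\phi(x)-\phi\Big(\frac{x+z}2\Big)=\tfrac12\langle z-u,x-z\rangle+\tfrac38\|x-z\|^2\ge\tfrac38\|x-z\|^2 .
$$
Since $(O+z)/2\subseteq O$,
$$
\int_Oe^{\frac38\|x-z\|^2-\phi(x)}dx\le\int_Oe^{-\phi((x+z)/2)}dx\le2^{|S|}\int_Oe^{-\phi(x)}dx .
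$$
A coordinate outside $[\alpha-r,\beta+r]$ forces $\|x-z\|\ge r/\sigma$. Markov's inequality finishes the proof. ∎

We next remove the correlations in the prior. By Assumption 1, the prior induces a nondegenerate Gaussian law on $\mathbb R^{\mathcal A}$. Choose $\lambda>0$ so small that its density $\rho$ with respect to $\mathcal N(0,v^2\lambda^{-1}I_K)$ is bounded. Let $\bar r_t(a)$ be the total reward from $a$ before round $t$, divided by $N(a)+\lambda$, and let
$$
\nu_t=\bigotimes_{a\in\mathcal A}\mathcal N\Big(\bar r_t(a),\frac{v^2}{N(a)+\lambda}\Big).
$$
By Bayes' rule, the law of $X$ under $\mathbb P_t$ is $\rho\,\nu_t/\nu_t(\rho)$. We evaluate events of round $t$ under $\nu_t$ with the past held fixed.

By the strong law of large numbers, $\bar r_t(a)$ is bounded in $t$, and it tends to $f(a)$ if $N_t(a)\to\infty$. Lemma 4 with $\sigma^2=v^2/\lambda$ gives a constant $B$ such that
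$$
\nu_t\big(E\cap[-B,B]^{\mathcal A}\big)\ge\tfrac12\nu_t(E)\quad\text{for all }t\text{ and all order events }E. \tag{1}
$$

**Lemma 5.** For all $t$, we have $\mathbb P_t(E)\le C\nu_t(E)$ for every event determined by $X$, and $\mathbb P_t(E)\ge c\,\nu_t(E)$ for every order event.

*Proof.* Let $\rho_1=\sup\rho$, and let $\rho_0>0$ be the minimum of $\rho$ on $[-B,B]^{\mathcal A}$. By (1), $\nu_t(\rho\mathbf 1_E)\ge\rho_0\nu_t(E)/2$ for order events. In particular, $\rho_0/2\le\nu_t(\rho)\le\rho_1$. Take $C=2\rho_1/\rho_0$ and $c=1/C$. ∎

We use Lévy's extension of the Borel–Cantelli lemmas [16, §12.15]. For adapted events, $\#_nE$ and $\sum_{t\le n}\mathbb P_t(E)$ are almost surely either both bounded, or both divergent with ratio tending to one.

**Lemma 6.** For adapted events $E$ and $F$, the following implications hold almost surely. Each hypothesis is needed only for large $t$.

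(a) If $\mathbb P_t(F)\le\kappa_t\mathbb P_t(E)$ with $\kappa_t\ge1$ nondecreasing, then $\#_nF\le C\kappa_n(\#_nE+1)$.

(b) If $\mathbb P_t(E)\le o(1)\mathbb P_t(F)$, then $\#_nE\le\eta\,\#_nF+O(1)$ for every $\eta>0$.

(c) If $\mathbb P_t(E)\le q_te^{-\theta\#_{t-1}E}$ with $q_t\ge0$, then for $0<\theta'<\theta$,
$$
\#_nE\le\frac1{\theta'}\log\Big(1+\sum_{t\le n}q_t\Big)+O(1).
$$

*Proof.* For (a) and (b), sum over $t$ and apply Lévy's theorem to both events. For (c), put $u_t=\sum_{s\le t}\mathbb P_s(E)$ and take $\xi\in(\theta',\theta)$. Lévy's theorem and $u_t\le u_{t-1}+1$ give $\xi u_t\le\theta\#_{t-1}E+C$. Hence
$$
e^{\xi u_t}-e^{\xi u_{t-1}}\le\xi e^{\xi u_t}\mathbb P_t(E)\le Cq_t .
$$
Sum over $t$, take logarithms and apply Lévy's theorem again. The argument is pathwise, so $\kappa_t$ and $q_t$ may involve constants that depend on the run. ∎

Finally, we record the geometry of a sweep. A *path* $w=(z_0,\dots,z_i)$ is a possible initial segment of the sweep. Let $E_w$ be the event that the sweep follows $w$. It is an order event on $S_w=\{z_0\}\cup\ell_1\cup\dots\cup\ell_i$.

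- **(S1)** On $E_w$, the tuple $z_i$ maximizes $X$ over $S_w$, since each line contains the previous winner. Thus $z_i$ wins each of $\ell_1,\dots,\ell_i$ that contains it, and raising $X(z_i)$ preserves $E_w$.
- **(S2)** All tuples in $S_w$ agree with $z_0$ after stage $i$. Changing a stage $l>i$ of $z_i$ therefore gives a tuple outside $S_w$.

Let $i<p$ and $y\in\ell_{i+1}$. By (S1) if $y=z_i$, and by (S2) otherwise, raising $X(y)$ preserves $E_w$. If $X\le x$ on $\ell_{i+1}$, then raising $X(y)$ above $x$ also makes $y$ win that line. Conditioning on all coordinates except $X(y)$ gives
$$
\nu_t\big(E_w\cap\{Z_{i+1}=y\}\big)\ge\nu_t\big(E_w\cap\{X\le x\text{ on }\ell_{i+1}\}\big)\;\nu_t\big(X(y)>x\big). \tag{2}
$$

### B. Proof of Lemma 1

Fix any tuple $g$. Let $E_j$ be the event that $A_t$ agrees with $g$ in the first $j$ stages. Given $Z_0$, this is the event $E_w$ for the path with
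$$
z_i=(g_1,\dots,g_i,(Z_0)_{i+1},\dots,(Z_0)_p),\qquad i\le j.
$$
Apply (2) with $y=z_{j+1}$ and $x=B$. By (1), Lemma 5 and the boundedness of $\bar r_t$,
$$
\mathbb P_t(E_j)\le Ce^{CN(z_{j+1})}\,\mathbb P_t(E_{j+1}). \tag{3}
$$
Every play of $z_{j+1}$ is an occurrence of $E_{j+1}$, so $N(z_{j+1})\le\#_tE_{j+1}$. By Lemma 6(a), if $\#_nE_{j+1}$ is bounded, then so is $\#_nE_j$. Since $\#_nE_0=n$, it follows that $N_n(g)=\#_nE_p\to\infty$.

Hence $\bar r_t\to f$, and all variances under $\nu_t$ tend to zero. Lemma 5 transfers this concentration to $\mathbb P_t$. ∎

Two consequences will be used repeatedly. First, with $\mathbb P_t$-probability tending to one, the sweep equals the *noiseless sweep*, which uses $f$ in place of $X$. Second, for each fixed $x>0$ and either sign,
$$
\nu_t\big(\pm(X(a)-f(a))>x\big)=\exp\big(-(I(x)+o(1))N(a)\big). \tag{4}
$$

### C. Proof of Lemma 2

The counts $N_{t-1}(a)$ are distinct across the rounds with $A_{t-1}=a$. By (4) and Lemma 5, the $\mathbb P_t$-probabilities of $|X(A_{t-1})-f(A_{t-1})|\ge\epsilon$ are therefore summable. Lévy's theorem gives the first claim. Together with (S1), it shows that for large $t$,
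$$
X(Z_i)>f(A_{t-1})-\epsilon\qquad(0\le i\le p). \tag{5}
$$

By (5), a late round with $A_t=a$ and $f(a)<f(A_{t-1})$ is an occurrence of
$$
E=\{A_t=a,\ X(a)>f(a)+\epsilon\}.
$$
We have $\mathbb P_t(E)\le Ce^{-cN(a)}\le Ce^{-c\#_{t-1}E}$. Lemma 6(c) shows that $f(A_t)$ decreases $O(\log n)$ times. It increases at most $K$ times between consecutive decreases, so the played tuple changes $O(\log n)$ times.

If $A_{t-1}$ is not a peak, the noiseless sweep ends at another tuple. Thus $\mathbb P_t(A_t\ne A_{t-1})\ge1/2$ in all late rounds of this kind. Lemma 6(a) completes the proof. ∎

### D. Proof of Lemma 3

(a) By (5), each late exit to $a$ is an occurrence of
$$
E=\{A_{t-1}=G,\ A_t=a,\ X(a)>f(G)-\epsilon\}.
$$
For $0<\theta<I(\Delta(a)-\epsilon)$, equation (4) gives
$$
\mathbb P_t(E)\le C\,\mathbf 1\{A_{t-1}=G\}\,e^{-\theta\#_{t-1}E}.
$$
Apply Lemma 6(c) and let $\epsilon\to0$. The numbers of entries and exits differ by at most one.

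(b) Suppose that $A_{t-1}=G$, that $X(y)>f(G)+\epsilon$, and that all other samples are within $\epsilon$ of $f$. The sweep stays at $G$ until the stage in which $y$ differs from $G$. It then moves to $y$ and stays there. For $\theta>I(\Delta(y)+\epsilon)$, equation (4) and Lemma 5 therefore give
$$
\mathbf 1\{A_{t-1}=G\}\le Ce^{\theta N(y)}\,\mathbb P_t(A_t=y).
$$
By Lemma 6(a), $T_n\le Ce^{\theta N_n(y)}(N_n(y)+1)$. Take logarithms and let $\epsilon\to0$.

(c) We first prove that, for every path $w=(z_0,\dots,z_i)$ with $G\in\ell_{i+1}$,
$$
\nu_t(Z_{i+1}=G\mid E_w)\to1 . \tag{6}
$$
There are finitely many paths, so the convergence is uniform. Let $x=(f_++f(G))/2$. By (S2), the samples on $\ell_{i+1}\setminus\{z_i\}$ are independent of $E_w$ under $\nu_t$, and they concentrate at their true values. It remains to control $X(z_i)$.

- If $z_i\ne G$, then $G\notin S_w$. Lemma 4 on $S_w$ gives $\nu_t(X(z_i)<x\mid E_w)\to1$.
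- If $z_i=G$, then $E_w$ is increasing in $X(G)$ by (S1). Hence $\nu_t(X(G)\le x\mid E_w)\le\nu_t(X(G)\le x)\to0$.

This proves (6).

From now on take $g=G$ in the definition of $E_j$, and let $F_j=E_j\cap\{A_{t-1}\ne G\}$. Thus $F_p$ is the event of an entry. By (6) and Lemma 5,
$$
\mathbb P_t(F_{p-1}\setminus F_p)\le o(1)\,\mathbb P_t(F_p).
$$
Lemma 6(b) and part (a) give $\#_n(F_{p-1}\setminus F_p)=o(\log T_n)$. Every play of a last-stage neighbor of $G$ is either an exit or an occurrence of $F_{p-1}\setminus F_p$. Parts (a) and (b) now give (c). ∎

### E. Proof of Theorem 1

Keep the events $F_j$ and the tuples $z_j$ associated with $g=G$. Put
$$
M_j(n)=\#_nF_j+\log T_n .
$$
Each $M_j(n)$ tends to infinity, and $M_0(n)\ge U_n$ for large $n$.

*The first $p-2$ stages.* Let $0\le j\le p-3$, and consider a late round with $A_{t-1}\ne G$. If $z_{j+1}=G$, then (6) gives $\mathbb P_t(F_j)\le C\mathbb P_t(F_{j+1})$. Otherwise, each earlier play of $z_{j+1}$ was an exit or an occurrence of $F_{j+1}$. Lemma 3(a) then gives $N(z_{j+1})\le CM_{j+1}(t)$, and we apply (3). In both cases,
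$$
\mathbb P_t(F_j)\le Ce^{CM_{j+1}(t)}\,\mathbb P_t(F_{j+1}).
$$
Lemma 6(a) yields $\log M_j(n)\le CM_{j+1}(n)$ for large $n$. Iterating,
$$
\log^{(p-2)}U_n\le CM_{p-2}(n). \tag{7}
$$

*The last two stages.* Fix $\beta\in(\gamma_+,\gamma)$. Consider a late round with $A_{t-1}\ne G$, and put $y=z_{p-1}$. If $y=G$, then $\nu_t(F_{p-1})\ge\nu_t(F_{p-2})/2$ by (6).

Otherwise $y$ is a last-stage neighbor of $G$, and none of the first $p-1$ lines contains $G$. By Lemma 4 on $\mathcal A\setminus\{G\}$, at least half of the $\nu_t$-mass of $F_{p-2}$ has $X\le f_++\epsilon$ on $\ell_{p-1}$. From (2), (4) and Lemma 3(c),
$$
\frac{\nu_t(F_{p-1})}{\nu_t(F_{p-2})}\ge\frac12\,\nu_t\big(X(y)>f_++\epsilon\big)=T_{t-1}^{-(f_++\epsilon-f(y))^2/\Delta(y)^2+o(1)} .
$$
This is at least $T_{t-1}^{-\beta}$ if $\epsilon$ is small and $t$ is large.

Using (6) for the last stage and then Lemma 5, we obtain in both cases
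$$
\mathbb P_t(F_{p-2})\le CT_{t-1}^{\beta}\,\mathbb P_t(F_p).
$$
Since $\#_nF_p=O(\log T_n)$, Lemma 6(a) gives $M_{p-2}(n)\le CT_n^{\beta}\log T_n$. Together with (7), this proves the theorem. ∎

### F. Proof of Theorem 2

We begin with the noiseless sweep. If $Z_0$ agrees with $G$ in stages $2,\dots,p$, it ends at $G$. Otherwise $G\notin\ell_1$, and (D1) makes it choose an arm other than $G_1$. No later line then contains $G$, so by (D1) it ends at level $0$.

For $0\le j\le p-2$, define
$$
V_j=\Big\{A_{t-1}\ne G,\ \max_{0\le i\le p}|Z_i|\ge j\Big\},\qquad W_j=\{|A_{t-1}|\le j<|A_t|\}.
$$
The level changes by at most one at each stage. If $|A_{t-1}|\le j$, then $V_j$ is the disjoint union of the events $E_w$ over paths stopped on first reaching level $j$. For such a path, $S_w$ contains only tuples of level at most $j$. Therefore
$$
\text{if }|A_{t-1}|\le j,\text{ then under }\nu_t\text{ the event }V_j\text{ is independent of }(X(a))_{|a|>j}. \tag{8}
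$$

**Step 1: each level costs a logarithm.** Fix $0\le j\le p-3$ and put
$$
Q_n=\log(2+\#_nV_j)+\log T_n .
$$
We show that $\#_nV_{j+1}=O(Q_n)$.

*(i) Occurrences of $W_j$.* Those ending at $G$ are entries, and there are $O(\log T_n)$ of them. Let $j<|a|<p$. By (5) and (D1), each late occurrence ending at $a$ belongs to
$$
E=W_j\cap\{A_t=a,\ X(a)>f(a)+\epsilon\}.
$$
By (8), (4) and Lemma 5, $\mathbb P_t(E)\le C\,\mathbb P_t(V_j)e^{-c\#_{t-1}E}$. Lemma 6(c) and Lévy's theorem give $\#_nW_j=O(Q_n)$.

*(ii) Rounds that start in $\mathcal B=\{a:j<|a|<p\}$.* Let $H_n$ be their number. The played tuple can enter $\mathcal B$ only through $W_j$ or through an exit. The noiseless sweep leaves $\mathcal B$, so by Lemma 6(b) at most $H_n/2+O(1)$ rounds both start and end in $\mathcal B$. Hence $H_n\le O(Q_n)+H_n/2$, that is, $H_n=O(Q_n)$.

*(iii) Occurrences of $V_{j+1}$ with $|A_{t-1}|\le j$.* By (5), all but finitely many belong to
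$$
F=V_{j+1}\cap\{|Z_0|\le j,\ X(Z_0)>f(Z_0)-\epsilon\}.
$$
Split $F$ according to the path $w=(z_0,\dots,z_i)$ stopped on first reaching level $j+1$. Let $y$ be obtained from $z_i$ by changing one stage $l>i$. Then $j\le|y|\le j+2\le p-1$. We claim that $f(y)<f(z_0)$.

If $|y|>|z_0|$, this is (D1). Otherwise $|y|=|z_0|=j$, so the change lowered the level. Thus $(z_0)_l=(z_i)_l=G_l\ne y_l$, while $y$ and $z_0$ agree after stage $l$. The claim follows from (D2).

By (S2), all these tuples $y$ lie outside $S_w$. With $\nu_t$-probability tending to one, and independently of $F\cap E_w$, they all satisfy $X(y)<f(z_0)-\epsilon$. On $F\cap E_w$ we have $X(z_i)>f(z_0)-\epsilon$, so the sweep then stays at $z_i$ and $W_j$ occurs. Summing over $w$ gives $\nu_t(F)\le2\nu_t(W_j)$ for large $t$. Lemmas 5 and 6(a) and part (i) give $\#_nF=O(Q_n)$.

Parts (ii) and (iii) cover $V_{j+1}$. Since $\#_nV_0\le U_n+1$, and since $U_n,T_n\to\infty$ by Lemma 1, induction on $j$ yields
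$$
\#_nV_{p-2}\le C\log^{(p-2)}U_n+C\log T_n\qquad\text{for large }n. \tag{9}
$$

**Step 2: a return needs many attempts.** Call an occurrence of $W_{p-2}$ a *return*. Fix $\gamma<\alpha<\beta<\gamma_-$. In a return, the sweep visits level $p-1$. By (5), each late return therefore belongs to
$$
E=V_{p-2}\cap\{|A_{t-1}|\le p-2\}\cap\{X(y)>f_--\epsilon\text{ for some }y\text{ with }|y|=p-1\}.
$$
The tuples of level $p-1$ are the neighbors of $G$. For each of them, (4) and Lemma 3(b) give
$$
\nu_t\big(X(y)>f_--\epsilon\big)\le T_{t-1}^{-(f_--\epsilon-f(y))^2/\Delta(y)^2+o(1)} .
$$
For small $\epsilon$ and large $t$, (8) and Lemma 5 then give $\mathbb P_t(E)\le T_{t-1}^{-\beta}\,\mathbb P_t(V_{p-2})$.

Let $u_t=1+\sum_{s\le t}\mathbb P_s(V_{p-2})$, which is $\mathcal F_{t-1}$-measurable. Since $\beta/\alpha>1$,
$$
\sum_t\mathbb P_t(E)\,\mathbf 1\{u_t\le T_{t-1}^{\alpha}\}\le C+\sum_t\frac{u_t-u_{t-1}}{u_t^{\beta/\alpha}}<\infty .
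$$
By Lévy's theorem,
$$
u_t>T_{t-1}^{\alpha}\quad\text{at all but finitely many return times }t. \tag{10}
$$

**Step 3: from return times to all times.** Let $y$ be a last-stage neighbor of $G$. Let $D_n$ count the rounds $t\le n$ with $A_{t-1}=y$ and $|A_t|=0$. The noiseless sweep from $y$ ends at level $0$. Lévy's theorem and Lemma 3(c) therefore give
$$
D_n\sim N_n(y)\sim\log T_n/I(\Delta(y)).
$$
Between any two rounds counted by $D_n$ there is a return. If $\tau$ is the last return up to time $n$, then $\tau\to\infty$ and $D_\tau\le D_n\le D_\tau+1$. It follows that $\log T_{\tau-1}\sim\log T_n$. By (10) and Lévy's theorem,
$$
\#_nV_{p-2}\sim u_n\ge u_\tau\ge T_n^{\alpha-o(1)} .
$$
Comparing with (9) gives $\log^{(p-2)}U_n\ge T_n^{\gamma}$ for large $n$.

**Step 4: existence of deceptive instances.** Take $\gamma_0$ in the given interval and a small $\delta>0$. Set $f(G)=1$, set $f=0$ on level $p-1$, and set
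$$
f(a)=\sqrt{\gamma_0}-\delta|a|+\delta\sum_{i:\,a_i=G_i}2^{\,i-p-1}\qquad(|a|\le p-2).
$$
The sum lies in $[0,1)$, which gives (D1) for small $\delta$. The inequality $2^l>\sum_{1\le i<l}2^i$ gives (D2). Moreover $\gamma_+=\gamma_0$, and $\gamma_-\to\gamma_0$ as $\delta\to0$.

Conditions (D1) and (D2) are strict, and $\gamma_\pm$ are continuous near this $f$. The instances with distinct values in a small open neighborhood of $f$ form the required set. ∎

### G. Proof of Corollaries 1 and 2

For a fixed instance, $\mathrm{Reg}(n)$ is within constant factors of $U_n$. If $p=2$, Theorem 1 gives $U_n\le n^{\gamma_++o(1)}$. Hence $T_n\sim n$, and Theorem 2 gives the lower bound.

If $p\ge3$, then either $T_n\ge n/2$ or $U_n\ge n/2$. In the second case, apply Theorem 1 with an exponent between $\gamma_+$ and $\gamma$. The upper bound on $T_n$ follows from Theorem 2 and $U_n\le n$. This proves Corollary 1.

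Under $P_*$, the vector $f$ is a nondegenerate Gaussian, so every nonempty open set of instances has positive probability. Also $\mathrm{Reg}(n)/n\le\max_a\Delta(a)$, which is integrable.

For $p=2$, dominated convergence gives Bayes regret $o(n)$. For each $\gamma<1$, Theorem 2 supplies an open set on which $\mathrm{Reg}(n)/n^{\gamma}\to\infty$, and Fatou's lemma gives the lower bound.

For $p\ge3$, every deceptive instance has $\liminf_n\mathrm{Reg}(n)/n\ge\min_{a\ne G}\Delta(a)>0$. Fatou's lemma again applies. ∎

### H. Proof of Theorem 3

Appendices A and B use only that $Z_0$ is $\mathcal F_{t-1}$-measurable, so they apply to anchored Seq-TS. Every tuple is played infinitely often, the average rewards converge, and $Z_0=G$ for all large $t$.

The noiseless sweep from $G$ stays at $G$, so $T_n\sim n$. By (4) and Lévy's theorem, $X(G)>f(G)-\epsilon$ for large $t$. By (S1), the same bound holds along the whole sweep.

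The proofs of Lemma 3(a) and (b) now apply with $\{Z_0=G\}$ in place of $\{A_{t-1}=G\}$. Since every late sweep starts at $G$, they give
$$
N_n(y)\sim\log n/I(\Delta(y))\qquad\text{for every neighbor }y\text{ of }G. \tag{11}
$$

Let $a$ be neither $G$ nor a neighbor of $G$. A sweep from $G$ to $a$ passes through a neighbor of $G$. Each late play of $a$ is therefore an occurrence of
$$
E=\{A_t=a,\ X(a)>f(G)-\epsilon,\ X(y)>f(G)-\epsilon\text{ for some neighbor }y\text{ of }G\}.
$$
Fix $\eta\in(0,1)$ and put $\theta=I(\Delta(a))/2$. For small $\epsilon$ and large $t$, independence under $\nu_t$, together with (4), (11) and Lemma 5, gives
$$
\mathbb P_t(E)\le t^{\eta-1}e^{-\theta\#_{t-1}E}.
$$
Lemma 6(c) yields $N_n(a)\le(2\eta/\theta)\log n+O(1)$. As $\eta$ is arbitrary, $N_n(a)=o(\log n)$. Summing $\Delta(a)N_n(a)$ over all tuples and using (11) proves the theorem. ∎
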